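# A Trichotomy for Finite Models of PDL with Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propositional Dynamic Logic with converse and loops (LCPDL) can demand and forbid cycles that match a regular expression. Bednarczyk and Swoboda recently decided its finite satisfiability problem under a restriction on the programs allowed in *negated* loops. We ask how the choice of these programs governs the finite models of the logic.

Fix any finite set $\Pi$ of programs, and consider formulae in negation normal form, with atomic tests, whose negated loops come from $\Pi$. We prove that exactly three behaviours occur. The fragment may have the finite model property, with models of size $2^{\Theta(n)}$. It may lack this property, while its finitely satisfiable formulae still have models of size $2^{\Theta(n)}$. Otherwise it lacks the property, and its smallest finite models have worst-case size $2^{2^{\Theta(n)}}$. Two finite patterns in cacti tell the cases apart, and recognising each case is PSpace-complete.

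## 1 Introduction

**PDL with loops.** Propositional Dynamic Logic [7] is the modal logic whose modalities are regular expressions, called programs. Each of its satisfiable formulae has a model of exponential size. Danecki [5] studied its extension with $\mathrm{loop}(\pi)$, which holds at a world if some $\pi$-walk leads from that world back to itself. Adding converse gives LCPDL.

**Finite-model reasoning.** Negated loops destroy the finite model property (FMP): a formula can ask for an endless $e$-path and forbid $e$-cycles. Bednarczyk and Swoboda [1] proved that finite satisfiability is ExpTime-complete when every negated loop is atomic or of the form $\mathrm{loop}(\pi^+)$. They unravel a model into an infinite *cactus* and fold the cactus back into a finite structure. They state no bound on the size of this structure in terms of the formula.

**Related work.** Three further lines of research are close to ours.

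- Bojańczyk [2] decided finite satisfiability for the two-way $\mu$-calculus by folding infinite trees. That logic has no loop operator.
- A forbidden loop is a negated cyclic path query. Finite entailment of unions of conjunctive regular path queries over $\mathcal{ALC}$ is 2ExpTime-complete [10]; see [1, Section 1] for a more recent decidability result. These ontologies cannot demand cycles.
- Figueira, Figueira and Pin Baque [6] classified finitely controllable classes of path queries by the *shape* of the query. For us the shape is always a loop, and the *language* varies.

**Our motivation.** The fragment of [1] turns the set of negatable programs into a parameter of the logic. What does it cost to be allowed to forbid a given loop? Write $\mathrm{LCPDL}[\Pi]$ for the fragment in which $\neg\mathrm{loop}(\pi)$ is available only for $\pi\in\Pi$, with no restriction on modalities or positive loops. Let $\mathrm{size}_\Pi(n)$ be the least $k$ such that every finitely satisfiable $\mathrm{LCPDL}[\Pi]$-formula of length at most $n$ has a model with at most $k$ worlds. We want to know when the FMP survives and which growth rates $\mathrm{size}_\Pi$ can have. We are not aware of earlier work on this classification.

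**Our results.** We answer both questions for arbitrary programs.

> **Main result.** For every finite set $\Pi$ of programs with atomic tests, exactly one of the following holds, with constants depending on $\Pi$.
>
> 1. $\mathrm{LCPDL}[\Pi]$ has the FMP, and $\mathrm{size}_\Pi(n)=2^{\Theta(n)}$.
> 2. $\mathrm{LCPDL}[\Pi]$ lacks the FMP, and $\mathrm{size}_\Pi(n)=2^{\Theta(n)}$.
> 3. $\mathrm{LCPDL}[\Pi]$ lacks the FMP, and $\mathrm{size}_\Pi(n)=2^{2^{\Theta(n)}}$.
>
> For each case, deciding whether a given $\Pi$ falls under it is PSpace-complete.

All three cases occur inside the fragment of [1], for the programs $e$, $e^+$ and $(ef)^+$, respectively. The program $e(ee)^*$, on which the method of [1] is shown there to fail, falls under Case 2. Our constants are computable, so decidability of finite satisfiability for all of LCPDL, left open in [1], is a by-product.

The lower bounds come from two finite patterns, *ladders* and *forks*. The main work is to show that, without forks, a regular cactus that can be folded at all can be folded to a size polynomial in its description. We use Colcombet's factorisation theorem [4], following the induction scheme by which Bonamy and Pilipczuk [3] colour graphs of bounded cliquewidth. A colouring only has to separate pairs of worlds. A folding must also avoid cycles that arise from many identifications together, and Section 4 deals with this difficulty. The outcome is reminiscent of the space trichotomy for sliding-window algorithms [8], which we do not use.

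## 2 Preliminaries

**The logic.** We use the syntax of [1]. A *step* is an action $e$ or its converse $\bar e$. A *test* is $P?$, for a proposition $P$, or $\top?$. A *program* $\pi$ is a regular expression over steps and tests, with language $L(\pi)$. Formulae are given by
$$\varphi ::= P\mid\neg P\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\langle\pi\rangle\varphi\mid[\pi]\varphi\mid\mathrm{loop}(\pi)\mid\neg\mathrm{loop}(\pi).$$
They are interpreted over Kripke structures as usual, and their length is their number of symbols. A walk spells a word of steps and tests, where a test stays at a world satisfying it. Homomorphisms preserve edges and propositions. To *glue* two disjoint structures is to identify a world of one with a world of the other, keeping the propositions of both.

**Cacti.** We use a variant of the cacti of [1, 5]. A *block at* $x$ is a finite path or cycle of steps that starts at $x$ and whose other worlds are fresh. All these fresh worlds are *children* of $x$. A *cactus* is obtained from a root $\rho$ by attaching blocks at it, then at its children, and so on. We write $x\le y$ if $x$ equals $y$ or is an ancestor of $y$. Every walk from outside the proper descendants of $x$ to one of them passes through $x$.

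The *subcactus at* $x$ consists of $x$ and the blocks at all $y\ge x$. A cactus is *$N$-regular* if every world has at most $N$ children and the worlds can be given at most $N$ *kinds*, so that subcacti at worlds of equal kind are isomorphic by a kind-preserving map.

> **Proviso.** We fix $\Pi$. All constants, including those in $O(\cdot)$, may depend on $\Pi$.

**Clean structures.** Take a fresh proposition $M_\pi$ for each $\pi\in\Pi$. A structure is *clean* if no world satisfies $M_\pi\wedge\mathrm{loop}(\pi)$ for any $\pi\in\Pi$. Let $F$ consist of all cyclic shifts of the words in $\bigcup_\pi M_\pi?\cdot L(\pi)$. A structure is clean iff none of its closed walks spells a word of $F$. Fix an NFA $\mathcal A$ for $F$, of size polynomial in $\Pi$, with state set $Q$, initial state $q_0$ and final state $q_f$.

The *loop relation* of a world $a$ is the set of pairs $(s,t)$ such that some closed walk at $a$, possibly empty, takes $\mathcal A$ from $s$ to $t$. It is a preorder. A relation is *feasible* if it is the loop relation of a world in a clean structure. Let $\Lambda$ be the set of inclusion-maximal feasible relations.

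For $\lambda\in\Lambda$, take such a world and one closed walk for each pair in $\lambda$. Unfold these walks into separate cycles at a common root. The resulting finite cactus is the *flower* $\mathfrak F_\lambda$. It maps homomorphically into the original structure, so it is clean and its root has loop relation $\lambda$.

**Annotations.** Gluing need not preserve cleanness, so we work with a stronger property. An *annotated* structure assigns a relation $\lambda(a)\in\Lambda$ to each world $a$. Homomorphisms between annotated structures must preserve the annotation.

The *configuration graph* has as vertices the pairs $(a,s)$ of a world and a state. It has an edge $(a,s)\to(b,t)$ if a single step or test leads from $a$ to $b$ and takes $\mathcal A$ from $s$ to $t$. It also has the edges $(a,s)\to(a,t)$ for $(s,t)\in\lambda(a)$. Write $\leadsto$ for reachability in this graph, and put
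$$R(a,b)=\{(s,t)\mid(a,s)\leadsto(b,t)\}.$$
We compose relations from left to right. Always $R(a,b)R(b,c)\subseteq R(a,c)$, with equality if all walks from $a$ to $c$ pass through $b$.

An annotated structure $\mathfrak A$ is *tight* if $R(a,a)=\lambda(a)$ for all $a$. Let $\|\mathfrak A\|\in\mathbb N\cup\{\infty\}$ be the least size of a tight structure into which $\mathfrak A$ maps homomorphically. We use the following facts without mention.

- Tight structures are clean. An annotated structure that maps into a tight one is tight.
- Gluing tight structures at equally annotated worlds gives a tight structure and leaves $R$ unchanged inside each of them. Indeed, an excursion into the other structure can be replaced by an annotation edge at the shared world. As paths are finite, this extends to infinitely many gluings.
- Hence, in a tight cactus, $R$ is unchanged on passing to a connected union of blocks.

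Maximality of the annotations lets us move between cleanness and tightness.

**Lemma 2.1.** *Every clean structure has a tight annotation.*

*Proof.* Process the original worlds along a well-order, maintaining a clean extension and taking unions at limits. At a world $a$, choose $\lambda(a)\in\Lambda$ containing its current loop relation, and glue the root of $\mathfrak F_{\lambda(a)}$ to $a$. By transitivity, the loop relation of $a$ becomes $\lambda(a)$.

The structure stays clean. A closed walk spelling a word of $F$ would have to visit $a$, and shifting it to start at $a$ would give $(q_0,q_f)\in\lambda(a)$.

In the final extension, the loop relation of $a$ is feasible and contains $\lambda(a)$, so it equals $\lambda(a)$. Every annotation edge is realised there by a closed walk. Hence $R(a,a)\subseteq\lambda(a)$. ∎

A *realisation* of a tight $\mathfrak A$ is obtained by gluing one or more copies of $\mathfrak F_{\lambda(a)}$ to each world $a$ and forgetting the annotation.

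**Lemma 2.2.** *A realisation of a tight $\mathfrak A$ is clean. Every clean structure into which it maps has at least $\|\mathfrak A\|$ worlds.*

*Proof.* A closed walk spelling a word of $F$ cannot stay in one flower, so it can be shifted to start at a world $a$ of $\mathfrak A$. Replacing its excursions into flowers by annotation edges gives $(q_0,q_f)\in R(a,a)=\lambda(a)$, which is impossible.

Let $h$ map the realisation into a clean $\mathfrak M$. The loop relation of $h(a)$ contains $\lambda(a)$, and so equals it. Annotate the image of $\mathfrak A$ with its loop relations in $\mathfrak M$. This gives a tight structure into which $\mathfrak A$ maps. ∎

**Cliques.** Worlds $a,b$ of a tight structure *clash* if, for some $w$, one of $R(w,a)R(b,w)$ and $R(w,b)R(a,w)$ is not contained in $\lambda(w)$. A *clique* is a set of pairwise clashing worlds. No world clashes with itself, and homomorphisms between tight structures preserve clashes. So they are injective on cliques, and every clique of $\mathfrak A$ has size at most $\|\mathfrak A\|$.

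## 3 Ladders and Forks: Two Obstacles to Folding

Both patterns consist of two worlds that cannot be identified, for a reason that survives when further copies of the pattern are attached.

**Definition 3.1.** Let $\mathfrak H$ be a finite tight cactus with root $\rho$ and worlds $u,v,w$, where $\lambda(u)=\lambda(v)=\lambda(\rho)$. Put $X=R(w,u)$ and $Y=R(v,w)$, and suppose that
$$XY\not\subseteq\lambda(w)\quad\text{or}\quad YX\not\subseteq\lambda(\rho).$$
Consider the conditions

- $(\downarrow)$ $X\subseteq X\,R(\rho,z)$ for both $z\in\{u,v\}$;
- $(\uparrow)$ $Y\subseteq R(z,\rho)\,Y$ for both $z\in\{u,v\}$.

We call $(\mathfrak H,u,v,w)$ a *ladder* if at least one of them holds, and a *fork* if both do. We say that $\Pi$ *has* a ladder, or a fork, if one exists.

**Theorem 3.2.** *Case 1 of the main result holds if $\Pi$ has no ladder. Case 2 holds if it has a ladder but no fork. Case 3 holds if it has a fork.*

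We prove the lower bounds now and the upper bounds in Sections 4 and 5.

**Iterating a pattern.** Let $\mathfrak H$ be a finite cactus and $U$ a non-empty set of its non-root worlds. For $1\le d\le\infty$, the cactus $T_d(\mathfrak H,U)$ consists of copies $\mathfrak H_\alpha$ of $\mathfrak H$, one for each word $\alpha\in U^*$ of length less than $d$. The root of $\mathfrak H_{\alpha z}$ is glued to the world $z$ of $\mathfrak H_\alpha$.

**Lemma 3.3.** *For a fork, $T_d(\mathfrak H,\{u,v\})$ is tight and, for finite $d$, has a clique of size $2^d$. For a ladder with $(\downarrow)$, the cactus $T_\infty(\mathfrak H,\{u\})$ is tight and has an infinite clique. With $(\uparrow)$, the same holds for $T_\infty(\mathfrak H,\{v\})$.*

*Proof.* In any tight structure, worlds $a,b$ annotated with $\lambda(\rho)$ clash as soon as
$$X\subseteq R(w',a)\quad\text{and}\quad Y\subseteq R(b,w')\qquad(\ast)$$
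for some $w'$ annotated with $\lambda(w)$. The clash is witnessed by $w'$ if $XY\not\subseteq\lambda(w)$, and by $b$ if $YX\not\subseteq\lambda(\rho)$.

In particular, $u\ne v$. Moreover, $(\downarrow)$ implies $u\ne\rho$, since otherwise $X\subseteq R(w,v)$ and $v$ would clash with itself. Likewise $(\uparrow)$ implies $v\neq\rho$. So the cacti in the statement are defined, and they are tight by gluing.

For a fork, take the $2^d$ copies of $u$ and $v$ in the deepest copies of $\mathfrak H$, and address them by words in $\{u,v\}^d$. Any two of them have addresses of the form $\alpha u\beta$ and $\alpha v\gamma$. Applying $(\downarrow)$ along $\beta$ and $(\uparrow)$ along $\gamma$ gives $(\ast)$, with $w'$ the copy of $w$ in $\mathfrak H_\alpha$.

For a ladder, number the copies from the top and let $i<j$. Under $(\downarrow)$ we have $R(w_i,v_j)\supseteq X\,R(\rho,u)^{j-i-1}R(\rho,v)\supseteq X$ and $R(v_i,w_i)\supseteq Y$, so $v_i$ and $v_j$ clash. Under $(\uparrow)$, symmetrically, $u_i$ and $u_j$ clash. ∎

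Short formulae can enforce these cacti.

**Lemma 3.4.** *Let $\mathfrak H$ be a finite unannotated cactus such that $T_\infty(\mathfrak H,U)$ is clean. For $d=\infty$ and for each $d=2^n-1$ there is an $\mathrm{LCPDL}[\Pi]$-formula, of length $O(n)$ in the latter case, with two properties. First, $T_d(\mathfrak H,U)$ expands to a model of it. Second, $T_d(\mathfrak H,U)$ maps into a clean substructure of each of its models.*

*Proof.* Give the root of $T_d$ *depth* $0$, and the non-root worlds of $\mathfrak H_\alpha$ depth $|\alpha|+1$. We use fresh propositions: an $n$-bit counter $B$ for the depth, $D_k$ for depth $k\in\mathbb Z_3$ modulo 3, and $P_{x,k}$ for a copy of the non-root world $x$ at such a depth.

For a world $x$ of $\mathfrak H$, let $\theta_{x,k}$ be the conjunction of the propositions true at $x$ and one formula for each block $x,\sigma_1,y_1,\dots,\sigma_m,y_m$ at $x$. Writing $\beta=\sigma_1P_{y_1,k}?\cdots\sigma_mP_{y_m,k}?$, this formula is $\langle\beta\rangle\top$ for a path, and $\mathrm{loop}(\beta\sigma)$ for a cycle closed by the step $\sigma$.

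Let $\nu$ be the union of the steps used in the blocks of $\mathfrak H$. Our formula is $D_0\wedge(B=0)\wedge\theta_{\rho,1}\wedge[\nu^*]\chi$, where $\chi$ says:

1. $M_\pi\to\neg\mathrm{loop}(\pi)$, for $\pi\in\Pi$;
2. $P_{x,k}\to D_k\wedge\theta_{x,k}$;
3. $P_{z,k}\wedge(B\ne2^n-1)\to\theta_{\rho,k+1}$, for $z\in U$;
4. if $D_k$ holds, then $\nu$-successors satisfying $D_k$ have the same counter value, and those satisfying $D_{k+1}$ have the next value modulo $2^n$.

With auxiliary carry bits, this has length $O(n)$. For $d=\infty$, omit the counter.

The intended expansion of $T_d$ is a model, since adjacent worlds differ in depth by at most one. In any model, the $\nu^*$-reachable worlds induce a clean substructure by item 1. Items 2–4 let us map $T_d$ into it block by block, sending each world to one that records its depth. ∎

*Proof of the lower bounds in Theorem 3.2.* The usual $n$-bit counter gives $\mathrm{size}_\Pi(n)\ge2^{\Omega(n)}$ for every $\Pi$. Given a ladder or a fork, let $\mathfrak H^+$ be a finite realisation of $\mathfrak H$, and take $U$ from Lemma 3.3. Then $T_d(\mathfrak H^+,U)$ is a realisation of $T_d(\mathfrak H,U)$, so it is clean. Apply Lemma 3.4 to $\mathfrak H^+$. By Lemmas 2.2 and 3.3, a ladder yields a satisfiable formula without finite models. A fork yields finitely satisfiable formulae of length $O(n)$ whose models have at least $2^{2^n-1}$ worlds. ∎

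The next two results build on Theorem 3.2 and are proved in the appendix.

**Proposition 3.5.** *Let the programs in $\Pi$ contain neither converse nor tests.*

*(a) Case 1 holds iff each $L(\pi)$ with $\pi\in\Pi$ is finite or contains the empty word.*

*(b) If $\Pi$ uses only one action, then Case 3 does not hold.*

*(c) Case 3 holds for $\Pi=\{(ef)^+\}$.*

**Theorem 3.6.** *For each of the three cases, deciding whether a given finite set of programs falls under it is PSpace-complete.*

## 4 Levels: Folding a Cactus Piece by Piece

This section gives three ways of combining foldings of the pieces of a tight cactus $\mathfrak C$.

**Quotients.** A labelling of worlds that determines their annotation defines a quotient, which is the image of $\mathfrak C$ on the set of labels. A *broken path* is a sequence of configurations of $\mathfrak C$ in which each move is an edge or a *jump* from $(x,p)$ to $(x',p)$, where $x$ and $x'$ have the same label. Paths of the quotient lift to broken paths. So the quotient is tight provided that every broken path from any $(w,s)$ to $(w,t)$ has $(s,t)\in\lambda(w)$.

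**Cuts.** Let $Z$ be a set of worlds containing the root. We call its members *cuts*. The *level* $\ell(x)$ of a cut $x$ is the number of cuts strictly above it. The level of any other world is that of the nearest cut above it, plus $\frac12$.

The *piece* of a cut $z$ consists of $z$, the blocks at $z$, and the blocks at the non-cuts whose nearest cut above is $z$. Its worlds have levels in $[\ell(z),\ell(z)+1]$. Every block lies in one piece, so no edge skips an integer level.

Throughout this section, *all pieces map into one tight structure $\mathfrak B$ with $K$ worlds.*

**Lemma 4.1.** *For each $k\ge1$ there is a tight $\mathfrak B_k$ with at most $K^{2k}$ worlds such that:*

*(a) if all cuts have level less than $k$, then $\mathfrak C$ maps into $\mathfrak B_k$;*

*(b) for each $j$, deleting the cuts of level $j$ modulo $k$ leaves a structure with a homomorphism $h_j$ into $\mathfrak B_k$.*

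*Proof.* Each $\mathfrak B_k$ contains a *base* copy of $\mathfrak B$, and $\mathfrak B_1=\mathfrak B$. To obtain $\mathfrak B_{k+1}$, start from a base. For each pair $b,b'$ of equally annotated worlds of $\mathfrak B$, glue to $b$ a fresh copy of $\mathfrak B_k$ by the world $b'$ of its base. The result is tight and has at most $K+K^2(|\mathfrak B_k|-1)\le K^2|\mathfrak B_k|$ worlds.

For (a), we show by induction on $k$ that a homomorphism exists which sends the root piece into the base. Map the root piece into $\mathfrak B$ by some $g$. By induction, map the subcactus at each cut $z$ of level 1 by some $g_z$, using the copy attached for the pair $g(z),g_z(z)$.

For (b), split $\mathfrak C$ at the cuts to be deleted and apply (a) to each part. Each remaining world and edge belongs to exactly one part. ∎

The bound in (a) is exponential in the number of levels. We can do better when all levels look alike.

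**Definition 4.2.** $(\mathfrak C,Z)$ is *homogeneous* if all cuts have the same annotation $\lambda_0$ and, for all cuts $x<y$ and $x'\le y'$,
$$R(x,y)R(x',y')=R(x,y)\quad\text{and}\quad R(y',x')R(y,x)=R(y,x).$$

Call a cut $z$ *deep for* $w$ if $\ell(z)\ge\ell(w)+1$. In that case $w$ is not a proper descendant of the cut $x$ preceding $z$, so $R(w,z)=R(w,x)R(x,z)$ and $R(z,w)=R(z,x)R(x,w)$. Homogeneity then gives, for all cuts $x'\le y'$,
$$R(w,z)R(x',y')=R(w,z)\quad\text{and}\quad R(y',x')R(z,w)=R(z,w).\tag{H}$$
In particular, replacing $z$ by a cut below it changes neither $R(w,z)$ nor $R(z,w)$.

Our invariants record how deep a configuration can reach, and from how deep it can be reached. With $\sup\emptyset=-1$, put
$$\mathrm{out}_r(x,p)=\sup\{\ell(z)\mid z\in Z,\ (x,p)\leadsto(z,r)\},$$
$$\mathrm{in}_r(x,p)=\sup\{\ell(z)\mid z\in Z,\ (z,r)\leadsto(x,p)\}.$$
Along an edge, $\mathrm{out}_r$ cannot increase and $\mathrm{in}_r$ cannot decrease.

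**Lemma 4.3.** *Suppose that $\Pi$ has no fork, that $(\mathfrak C,Z)$ is homogeneous, and that all cuts have level less than $N$. Then $\|\mathfrak C\|\le(2KN)^{O(1)}$.*

*Proof.* If cuts $u$ and $v$ are both deep for $w$, then
$$R(w,u)R(v,w)\subseteq\lambda(w)\quad\text{and}\quad R(v,w)R(w,u)\subseteq\lambda_0.\tag{1}$$
Otherwise, by (H), the finitely many blocks leading from the root to $u,v,w$ would form a fork.

For an integer $i$ with $0\le i\le\ell(x)$, let $x^i$ be the cut of level $i$ with $x^i\le x$. Label each world $x$ with:

- $\lambda(x)$ and $\ell(x)$;
- those of $h_0(x),h_1(x),h_2(x)$ that are defined, from Lemma 4.1(b) with $k=3$;
- $R(x,x^i)$ and $R(x^i,x)$, for the at most two $i$ with $i\le\ell(x)<i+2$;
- $\mathrm{out}_r(x,p)$ and $\mathrm{in}_r(x,p)$, for all $p,r\in Q$.

There are $(2KN)^{O(1)}$ labels. Take a broken path from $(w,s)$ to $(w,t)$, and put $i=\lfloor\ell(w)\rfloor$. We distinguish three situations.

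*The path visits level $i+2$.* Say it does so in state $r$. Jumps preserve $\mathrm{out}_r$ and $\mathrm{in}_r$, so both $\mathrm{out}_r(w,s)$ and $\mathrm{in}_r(w,t)$ are at least $i+2$. Thus $(s,r)\in R(w,u)$ and $(r,t)\in R(v,w)$ for some cuts $u,v$ deep for $w$. By (1), $(s,t)\in\lambda(w)$.

*The path visits level $i-1$ but not level $i+2$.* Let $(y,p)$ be such a visit. Level $i$ is visited both before and after it. Let $r$ and $r'$ be the states at the first and the last visit to level $i$. Then $\mathrm{in}_r(y,p)\ge i$ and $\mathrm{out}_{r'}(y,p)\ge i$. Hence $(r,r')\in R(v,y)R(y,u)$ for some cuts $u,v$ deep for $y$, and (1) gives $(r,r')\in\lambda_0$.

Up to the first visit to level $i$, every configuration $(x,q)$ satisfies $(q,r)\in R(x,x^i)$. This holds at that visit and propagates backwards. Jumps preserve it by the third item of the label. Edges preserve it because an edge with an end of level greater than $i$ has the same $x^i$ at both ends. So $(s,r)\in R(w,w^i)$ and, symmetrically, $(r',t)\in R(w^i,w)$. As $\lambda(w^i)=\lambda_0$, we obtain $(s,t)\in R(w,w)=\lambda(w)$.

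*The path visits neither level.* Then it avoids all cuts of level $i-1$ modulo 3. The corresponding $h_j$ turns it into a path of the tight structure $\mathfrak B_3$, so $(s,t)\in\lambda(w)$. ∎

It remains to handle infinitely many levels. Call $(\mathfrak C,Z)$ *recurrent* if it has at least two cuts and every cut $z$ has a cut $z^*\ge z$ whose subcactus, with its cuts, is isomorphic to $(\mathfrak C,Z)$.

**Lemma 4.4.** *Let $(\mathfrak C,Z)$ be homogeneous and recurrent. Suppose that $\Pi$ has no ladder or that $\mathfrak C$ has no infinite clique. Then $\|\mathfrak C\|\le(2K)^{O(1)}$.*

*Proof.* We first show that if *at least one* of the cuts $u,v$ is deep for $w$, then
$$R(w,u)R(v,w)\subseteq\lambda(w).\tag{2}$$
Suppose not, and let $u$ be deep; the other case is symmetric. By (H) we may replace $u$ with $u^*$. Then there is an isomorphism $\iota$ from $\mathfrak C$ onto the subcactus at $u$. Again by (H), the blocks leading to $u,v,w$ form a ladder $\mathfrak H$ with $(\downarrow)$. The powers of $\iota$ combine into a homomorphism from $T_\infty(\mathfrak H,\{u\})$ to $\mathfrak C$. So $\mathfrak C$ has an infinite clique by Lemma 3.3. This contradicts both alternatives of the hypothesis.

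By recurrence, there are cuts of arbitrarily large level below every cut. Hence (H) gives
$$\mathrm{out}_r(x,p)\ge\ell(x)+1\ \Longrightarrow\ \mathrm{out}_r(x,p)=\infty,\quad\text{and likewise for }\mathrm{in}_r.\tag{3}$$
Label each world $x$ with:

- $\lambda(x)$, and $\ell(x)$ modulo 2, a value in $\{0,\frac12,1,\frac32\}$;
- those of $h_0(x),h_1(x)$ that are defined, from Lemma 4.1(b) with $k=2$;
- for each value $\mathrm{out}_r(x,p)$ and $\mathrm{in}_r(x,p)$, three bits: whether it is non-negative, whether it exceeds $\ell(x)$, and whether it is infinite.

There are $(2K)^{O(1)}$ labels. Take a broken path from $(w,s)$ to $(w,t)$. If it avoids all cuts of some parity, then $h_0$ or $h_1$ turns it into a path of $\mathfrak B_2$, and we are done.

Otherwise it has a segment from a cut $y$ to a cut $z$ of the opposite parity, with no cut in between. The segment begins and ends with an edge. If it is a single edge, that edge changes the level by $\pm1$. If not, its inner edges preserve the level, and its first and last edges change the level by $\pm\frac12$. These two changes have the same sign, since they sum to 1 modulo 2.

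Suppose that the changes are positive, and let the segment run from $(y,p)$ to $(z,r)$. The property $\mathrm{out}_r(x,q)>\ell(x)$ holds just before its last edge. It propagates backwards along the segment, because no edge there decreases the level and the labels record it. So $\mathrm{out}_r(y,p)>\ell(y)$. Levels of cuts are integers, so (3) gives $\mathrm{out}_r(y,p)=\infty$.

Infinity of $\mathrm{out}_r$ propagates backwards to $(w,s)$. Non-negativity of $\mathrm{in}_r$ propagates forwards from $(z,r)$ to $(w,t)$. Thus $(s,r)\in R(w,u)$ for a cut $u$ deep for $w$, and $(r,t)\in R(v,w)$ for some cut $v$. By (2), $(s,t)\in\lambda(w)$.

If the changes are negative, let the segment run from $(y,r)$ to $(z,p)$. The mirror argument gives $\mathrm{in}_r(z,p)=\infty$. So $\mathrm{in}_r(w,t)=\infty$ and $\mathrm{out}_r(w,s)\ge0$, and (2) applies again. ∎

## 5 Upper Bounds: From Regular Cacti to Small Models

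We decompose a regular cactus into homogeneous parts using the following result. Our formulation follows [3, Theorem 3.5 and the remark after it].

**Theorem 5.1 (Colcombet [4]).** *For every finite semigroup $S$ there is a map $\mu\colon S^*\to\{1,\dots,|S|\}$, computed by a deterministic finite automaton, with the following property. Give each position $i\in\{0,\dots,n\}$ of a word $s_1\dots s_n$ the priority $\mu(s_1\dots s_i)$. Suppose that positions $i<j$ and $i'<j'$ all have the same priority, and that no position between them has a higher one. Then $(s_{i+1}\cdots s_j)(s_{i'+1}\cdots s_{j'})=s_{i+1}\cdots s_j$.*

**Theorem 5.2 (Folding).** *Let $\mathfrak C$ be an $N$-regular tight cactus, $N\ge2$. Suppose that $\Pi$ has no ladder or that $\mathfrak C$ has no infinite clique. Then $\|\mathfrak C\|\le2^{N^{O(1)}}$. If moreover $\Pi$ has no fork, then $\|\mathfrak C\|\le N^{O(1)}$.*

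*Proof.* Let $S$ be the semigroup of triples $(D,E,\lambda)$ with $D,E\subseteq Q^2$ and $\lambda\in\Lambda$, under the product
$$(D,E,\lambda)(D',E',\lambda')=(DD',E'E,\lambda').$$
For $x<y$ put $\tau(x,y)=(R(x,y),R(y,x),\lambda(y))$. Then $\tau(x,y)\tau(y,z)=\tau(x,z)$ for $x<y<z$.

The *priority* of a world is the value of $\mu$ on the sequence of $\tau$-values of the parent–child pairs leading to it. Add the state of the automaton for $\mu$ to the kinds. This preserves regularity and multiplies $N$ by a constant, so we keep the name $N$.

For $0\le j\le|S|$, let $\mathfrak C_j(x)$ be the subcactus at $x$ in which the proper descendants of priority greater than $j$ lose their blocks and everything below them. It is determined by the kind of $x$. Let $K_j$ be the least size of a tight structure into which all the $\mathfrak C_j(x)$ map. A disjoint union gives $K_0\le N(N+1)$, and $\|\mathfrak C\|\le K_{|S|}$.

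Now let $j\ge1$. Take as cuts of $\mathfrak C_j(x)$ its root and its worlds of priority $j$. The pieces are then of the form $\mathfrak C_{j-1}(z)$.

*Step 1: homogeneity.* Let $y$ be a cut of level 2, preceded by the cut $y_0$, and put $\tau_0=\tau(y_0,y)$. For cuts $a,b$ with $y\le a<b$, Theorem 5.1 gives $\tau_0\,\tau(a,b)=\tau_0$ and $\tau(a,b)\,\tau_0=\tau(a,b)$. The latter implies $\lambda(b)=\lambda(y)$. For any two such values $\tau_1=\tau(a,b)$ and $\tau_2=\tau(a',b')$, even on different branches,
$$\tau_1\tau_2=\tau_1\tau_0\tau_2=\tau_1\tau_0=\tau_1.$$
So $\mathfrak D=\mathfrak C_j(y)$, with its cuts, is homogeneous.

*Step 2: recurrent parts.* For kinds of cuts of $\mathfrak D$, write $\kappa\preceq\kappa'$ if there are cuts $a\le b$ of kinds $\kappa$ and $\kappa'$. By regularity, *every* cut $a$ of kind $\kappa$ then has such a $b$. So $\preceq$ is a preorder. Let $Z'$ consist of $y$ and the cuts whose kind is not equivalent to that of the preceding cut. Then $(\mathfrak D,Z')$ is homogeneous, and its cuts have levels less than $N$.

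Consider the piece $\mathfrak E$ of some $z$ in $(\mathfrak D,Z')$. It is determined by the kind of $z$. Take as its cuts the original cuts $a\ge z$ whose kind is equivalent to that of $z$. Then $\mathfrak E$ is homogeneous, with pieces of the form $\mathfrak C_{j-1}(a)$. Each of its cuts lies above or equals a cut of the same kind as $z$. So $\mathfrak E$ is a single piece or is recurrent. Cliques of $\mathfrak E$ are cliques of $\mathfrak C$, so Lemma 4.4 applies in the latter case.

Taking a disjoint union over kinds, we see that all pieces of $(\mathfrak D,Z')$ map into a tight structure of size $K'\le N(2K_{j-1})^{O(1)}$.

*Step 3: assembling.* Lemma 4.1(a) gives $\|\mathfrak D\|\le(K')^{2N}$. If $\Pi$ has no fork, Lemma 4.3 gives $\|\mathfrak D\|\le(2K'N)^{O(1)}$.

Finally, keep only the cuts of levels 0, 1 and 2 in $\mathfrak C_j(x)$. Each piece is now some $\mathfrak C_{j-1}(z)$ or, up to isomorphism, one of at most $N$ cacti $\mathfrak D$. Apply Lemma 4.1(a) with $k=3$, and take a disjoint union over the kinds of $x$. We obtain
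$$K_j\le(2NK_{j-1})^{O(N)},\qquad\text{and without forks}\qquad K_j\le(2NK_{j-1})^{O(1)}.$$
As $|S|$ is a constant, both bounds follow. ∎

The last ingredient connects formulae to regular cacti. It combines the unravelling of [1, 5] with filtration [7]. We use two standard facts about infinite binary trees [12]. Every MSO-definable set of trees is effectively recognised by a nondeterministic parity automaton. If such an automaton has $m$ states and accepts some tree, then it has an accepting run on some tree such that the tree, labelled with the run, has at most $m$ distinct subtrees.

**Lemma 5.3.** *For every satisfiable $\mathrm{LCPDL}[\Pi]$-formula $\varphi$ of length $n$ there is a $2^{O(n)}$-regular tight cactus $\mathfrak C$ such that $\varphi$ has a model with at most $2^{O(n)}\|\mathfrak C\|$ worlds. If $\varphi$ is finitely satisfiable, then $\mathfrak C$ can be chosen without infinite cliques.*

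*Proof.* Take a model $\mathfrak M$ of $\varphi$, finite if possible. We may assume that no $M_\pi$ occurs in $\varphi$. Interpret $M_\pi$ as $\neg\mathrm{loop}(\pi)$, and obtain $\varphi'$ by replacing each $\neg\mathrm{loop}(\pi)$ with $M_\pi$. Then $\mathfrak M$ is a clean model of $\varphi'$, and $\varphi'$ implies $\varphi$ in all clean structures. Annotate $\mathfrak M$ tightly by Lemma 2.1.

*Types.* For each program $\pi$ of $\varphi'$ fix an NFA with $O(|\pi|)$ states, and let $\pi_p$ be the program it accepts from state $p$. The *type* of a world of $\mathfrak M$ records which of the following hold there: the subformulae of $\varphi'$, the propositions of $\varphi'$ and $\mathcal A$, and the formulae $[\pi_p]\psi$ for subformulae $[\pi]\psi$. There are $2^{O(n)}$ types. The *demands* of a type are its members of the form $\langle\pi\rangle\psi$ or $\mathrm{loop}(\pi)$.

A *typed cactus* is an annotated cactus whose worlds carry types occurring in $\mathfrak M$, subject to three conditions.

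1. The type of the root contains $\varphi'$, and each world satisfies exactly the propositions in its type.
2. For each edge, $\mathfrak M$ has an edge with the same action and the same types at its ends.
3. Each demand of a world $x$ has a witnessing $\pi$-walk, ending at a world with $\psi$ in its type or back at $x$, respectively. If tests alone do not suffice, this walk runs once along a block reserved for the demand. There are no other blocks.

Let $h$ map a typed cactus into a tight structure. Its quotient by the labels $(\text{type of }x,\,h(x))$ maps into that structure too, and so is clean. Each subformula of $\varphi'$ in a type holds at the corresponding worlds of the quotient, by induction. Literals and Boolean connectives are immediate, and demands follow from condition 3. For $[\pi]\psi$, conditions 1 and 2 propagate the formulae $[\pi_p]\psi$ along any $\pi$-walk. So the quotient is a model of $\varphi$ of the required size.

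*Regularity.* Unravel $\mathfrak M$ from a world satisfying $\varphi'$, unfolding one witnessing walk into a block for each demand that needs one. The result is a typed cactus that maps into $\mathfrak M$. Hence it is tight, and it has no infinite clique if $\mathfrak M$ is finite.

Encode cacti as binary trees, padded with blanks. A world is a node carrying its propositions and annotation, followed by a rightward chain with one node per block. The left child of a block node starts a rightward chain listing the steps of the block. The left child of a step encodes the fresh world it leads to, and is blank if the step closes a cycle.

Conditions 1–3 are checked by a top-down automaton with $2^{O(n)}$ states and trivial acceptance. It guesses the types, and remembers the type of the block's origin, the current type, the demand, and a state of the demand's NFA.

The remaining requirements are that the chains are finite, that the cactus is tight and, if $\mathfrak M$ is finite, that it has no infinite clique. They are MSO-definable, since $\leadsto$ is. They depend only on the shape of the encoding, the annotations and the letters of $\mathcal A$. So a parity automaton with a constant number of states checks them.

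The product automaton is non-empty and has $m=2^{O(n)}$ states. Take a run with at most $m$ distinct subtrees, and use these subtrees as kinds. Each chain is finite, and so has at most $m$ nodes. The encoded cactus is therefore $m^2$-regular. ∎

*Proof of the upper bounds in Theorem 3.2.* Suppose that $\Pi$ has no ladder. Then it has no fork either, and Lemma 5.3 with Theorem 5.2 gives every satisfiable formula a model of size $2^{O(n)}$.

For arbitrary $\Pi$ and finitely satisfiable $\varphi$, Lemma 5.3 gives a cactus without infinite cliques. Theorem 5.2 then yields a model of size $2^{2^{O(n)}}$, and of size $2^{O(n)}$ if $\Pi$ has no fork. ∎

**Remark 5.4.** The set $\Lambda$ is computable (Appendix A.2), and hence so are all our constants. Every formula belongs to $\mathrm{LCPDL}[\Pi]$ for the set $\Pi$ of programs in its own negated loops. Searching for a model up to the computed bound therefore decides finite satisfiability of LCPDL.

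## 6 Conclusions

The finite-model behaviour of $\mathrm{LCPDL}[\Pi]$ is governed by two patterns. Ladders account for every failure of the FMP, and forks for every superexponential lower bound. In particular, no fixed $\Pi$ has a growth rate strictly between $2^{O(n)}$ and $2^{2^{\Omega(n)}}$.

Our bounds are not uniform in $\Pi$, since the exponent in Theorem 5.2 grows quickly with $\mathcal A$. We leave open its optimal value, and whether forks have a purely algebraic description for programs without converse.

## A Appendix for Section 3

### A.1 Proof of Proposition 3.5

By Lemmas 2.2 and 3.3, a ladder yields a clean $T_\infty$ with no finite clean image. A fork yields clean cacti $T_d$ whose clean images have at least $2^d$ worlds. In any such family the degree is bounded, and simple paths of $T_d$ have length $O(d)$.

*Short cycles.* We use a standard colouring argument, as in [9]. Given $m$, colour the worlds with a bounded number of colours so that distinct worlds at distance less than $m$ differ. The *local label* of $x$ consists of its propositions, its colour, and all pairs $(\beta,c)$ such that $\beta$ is a word of fewer than $m$ actions leading to $x$ from a world of colour $c$.

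Consider a quotient that respects local labels. By induction on $|\beta|<m$, a $\beta$-walk from the class of $y$ to the class of $x$ puts $(\beta,\text{colour of }y)$ into the label of $x$. For $y=x$, the world witnessing this pair must be $x$ itself. So the quotient creates no new loop of length less than $m$ at any world.

**(a)** If $L(\pi)$ contains the empty word, then $M_\pi$ holds nowhere in a clean structure. Suppose that all other languages are finite, and let $m$ exceed the lengths of their words. The local labels give a finite clean image of any clean $T_\infty$. So there is no ladder.

Conversely, let $L(\pi)$ be infinite and omit the empty word. By pumping, $\alpha\beta^*\gamma\subseteq L(\pi)$ for some non-empty words $\alpha,\beta,\gamma$. Let $\mathfrak H$ be the cycle formed by two directed paths from $\rho$ to $u$, spelling $\beta$ and $\gamma\alpha$. Put $M_\pi$ on the world $w$ between $\gamma$ and $\alpha$.

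The cactus $T_\infty(\mathfrak H,\{u\})$ has no directed cycle, so it is clean. A finite image identifies the roots of two copies $i<j$, which gives $w_i$ the loop $\alpha\beta^{j-i-1}\gamma$. By Lemma 3.4, the FMP fails.

**(b)** Let $e$ be the action. Choose $m$ so that, for $k\ge m$, membership of $e^k$ in each $L(\pi)$ depends only on $k$ modulo $m$. In a clean $T_d$, fix a base world in each strongly connected component of the $e$-edges. Extend the local label of $x$ by:

- the length of the longest path ending at the component of $x$ in the acyclic graph of components, which is $O(d)$;
- the set $G\subseteq\mathbb Z_m$ of lengths of non-empty closed $e$-walks at $x$, which is empty or a subgroup, and is constant on components;
- if $G\neq\emptyset$, the coset of $G$ formed by the lengths of $e$-walks from the base to $x$.

Consider a closed $e$-walk of length $k\ge m$ at the class of $x$ in the quotient. Edges between components increase the first item, so all edges of the walk come from inside components. Hence $G\neq\emptyset$, and each edge shifts the coset by one. It follows that $k\bmod m\in G$.

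So $x$ has a non-empty closed walk of length congruent to $k$. Repeating it $m+1$ times keeps the residue and makes the length at least $m$. The quotient is therefore clean. It has $O(d)$ worlds, so there is no fork.

**(c)** Let $\mathfrak H$ be the cycle
$$\rho\xrightarrow{e}a\xrightarrow{f}u\xrightarrow{f}v\xrightarrow{f}w\xrightarrow{e}\rho,$$
with $e$-self-loops at $u$ and $v$, and with $M_{(ef)^+}$ at $w$. Read each $e$-edge from $x$ to $y$ as $(x,0)\to(y,1)$, and each $f$-edge as $(x,1)\to(y,0)$. The $(ef)^+$-walks are then the non-empty paths between pairs with second component 0. The edges of $\mathfrak H$ form the single path
$$(\rho,0),\ (a,1),\ (u,0),\ (u,1),\ (v,0),\ (v,1),\ (w,0),\ (\rho,1).$$
Gluing a copy at $z\in\{u,v\}$ adds a fresh detour from $(z,0)$ to $(z,1)$. So this graph stays acyclic, and every $T_d(\mathfrak H,\{u,v\})$ is clean.

For finite $d$, the path that takes all detours visits $(w,0)$ in all $2^d-1$ copies. No clean image can identify two of these worlds. By Lemma 3.4, $\mathrm{size}_\Pi$ is at least doubly exponential, so Case 3 holds by Theorem 3.2. ∎

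### A.2 Proof of Theorem 3.6

*Membership.* It suffices to decide the existence of ladders and of forks in nondeterministic polynomial space. Only the letters of $\mathcal A$ and one further action are needed.

A pattern can be pruned to the blocks leading to $u,v,w$. It can then be generated world by world while only a bounded *bag* of worlds is stored. The bag holds $\rho,u,v,w$, at most three worlds awaiting blocks, and the origin and last two worlds of the current block. The machine maintains reachability between the configurations of the bag in the part generated so far. At the end it knows $R$ on $\{\rho,u,v,w\}$, and it checks Definition 3.1.

To certify tightness, the machine also guesses a preorder on the configurations of each bag. This preorder must contain the edges generated in the bag, restrict to $\lambda(x)$ at each world $x$, and agree with the previous preorder on their common worlds.

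In a tight cactus, reachability provides such preorders. Conversely, two preorders that agree on their overlap generate a preorder that restricts to each of them. By induction on the number of bags, the guessed preorders thus extend to a single one containing all edges. This proves tightness.

It remains to test membership in $\Lambda$. A relation is feasible iff it is the loop relation at the root of a clean union of cycles through that root. Generate such a union in the same way, without annotations, and require that no preorder contains a pair $((x,q_0),(x,q_f))$. By Savitch's theorem, feasibility is in PSpace. So is maximality, by trying all larger relations.

*Hardness.* Deciding whether a regular expression $\eta$ over an alphabet $\Gamma$ defines $\Gamma^*$ is PSpace-complete [11]. Regard the letters of $\Gamma$ as actions, take fresh actions $e,f,g$, and put
$$\pi_\eta=\eta\,g\bar g\,\bar\Gamma^*\ \cup\ \Gamma^*g\bar g\,\bar\Gamma^*(ef)^+.$$

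Suppose that $L(\eta)=\Gamma^*$. Every $\pi_\eta$-walk begins with a $\Gamma^*g$-walk, and every $\Gamma^*g$-walk can be retraced into a $\pi_\eta$-loop. So $\neg\mathrm{loop}(\pi_\eta)$ is equivalent to $[\Gamma^*g]\bot$, and adding $\pi_\eta$ to a set of programs does not change its case. By Proposition 3.5, $\{\pi_\eta\}$ falls under Case 1 and $\{\pi_\eta,e^+\}$ under Case 2.

Suppose instead that $\beta\in\Gamma^*\setminus L(\eta)$. In the cactus from the proof of Proposition 3.5(c), attach at $w$ a path spelling $\beta g$, and mark $w$ with $M_{\pi_\eta}$. The first summand of $\pi_\eta$ cannot be read from a copy of $w$. A walk for the second summand must return to that copy before reading $e$. So every $T_d$ is still clean, while identifying two copies of $w$ creates a $\pi_\eta$-loop. By Lemma 3.4 and Theorem 3.2, both $\{\pi_\eta\}$ and $\{\pi_\eta,e^+\}$ fall under Case 3.

Since PSpace is closed under complement, all three cases are PSpace-hard. ∎
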